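\documentclass{article}

\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern}
\usepackage{dsfont}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\proba{\mathbb{P}}
\newcommand\e{\mathrm{e}}
\newcommand\ind{\mathds{1}}
\newcommand\eps{\varepsilon}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\cU{\mathcal{U}}
\newcommand\cB{\mathcal{B}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A subexponential Donsker--Varadhan formula\\ for reversible processes with a spectral gap}
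\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time averages along a stationary, reversible, continuous time Markov process with a spectral gap, for an observable that is bounded below and has moments of all orders. When the Feynman--Kac free energy of the observable is infinite, upper deviations are not exponentially rare. We find the logarithmic equivalent of their probability in this entire regime, on a general state space and without any scaling or regular variation assumption. It is the concave Legendre transform of the least R\'enyi entropy of a non-negative subsolution of the tilted generator. As a consequence, every finite and positive limiting rate is a power law with exponent in $[0,1]$. For overdamped Langevin dynamics in any dimension, under slow variation conditions on the force and the observable, the entropy can be replaced by an Agmon distance.
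\end{abstract}

\section{Introduction}

The time average of an observable~$f$ along an ergodic Markov process converges to its stationary mean. Since the work of Donsker and Varadhan~\cite{DV}, the probability of a deviation from this mean has been computed from one spectral quantity: the top~$\Lambda(\theta)$ of the spectrum of the tilted generator $L+\theta f$, called the free energy. For reversible processes this gives the exponential rate of decay in great generality, including for unbounded observables~\cite{Wu}. For diffusions, Ferr\'e and Stoltz~\cite{FS} describe a large class of unbounded observables to which the exponential theory applies.

If~$f$ grows too fast, however, the free energy is infinite for all $\theta>0$ and the exponential rate is zero. For independent variables with stretched exponential tails, the correct asymptotics go back to Nagaev~\cite{Nagaev}, see also~\cite{GRR}. Ferr\'e~\cite{Ferre} derived them from a scaled free energy, without prescribing the distribution function. His stated purpose was to prepare for correlated systems, where the relevant distribution is unknown, and eventually to complete~\cite{FS} by treating the observables left out there.

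Sharp results in this direction have so far concerned particular models. Nickelsen and Touchette~\cite{NT1} predicted anomalous speeds for powers of the Ornstein--Uhlenbeck process by a path integral computation, developed further in~\cite{Meerson,Smith}. Bazhba, Blanchet, Laeven and Zwart~\cite{BBLZ} proved such asymptotics for the observable~$|y|^p$ and the one-dimensional drift $-\mathrm{sign}(y)|y|^\kappa$, with $0<\kappa\leq1$ and $p>2\kappa$. Ferr\'e~\cite{FerreOU} treated signed powers of the Ornstein--Uhlenbeck process, and the M/M/1 queue is studied in~\cite{BGM}. These proofs split the trajectory at its returns to the origin and rescale one large excursion into a sample path large deviations problem. For general Markov chains there are upper bounds, with constants that are not sharp~\cite{AB}. It is explained in~\cite{NT2} why the usual general tools fail, and we know of no formula that takes over from the spectral one.

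In this paper we prove such a formula for every stationary reversible process in continuous time that has a spectral gap, and every observable that is bounded below, has all moments, and has an infinite free energy. Let~$\mu$ be the invariant law, let $m=\mu(f)$ and fix any $r>m$. We show that, for $x>0$,
\[
-\log \proba\left(\frac1T\int_0^T f(X_t)\,dt\geq m+x\right)
\ \underset{T\to+\infty}{\sim}\ \inf_{\theta,\,u}\big\{\theta xT+\log\mu(u^2)\big\},
\]
where the infimum runs over $\theta>0$ and over probability densities~$u$ such that $Lu+\theta(f-r)u\geq0$. The formula gives both the speed and the constant. The tilted generator therefore still determines the fluctuations, although its spectrum is unbounded above. We evaluate the formula for overdamped Langevin dynamics on~$\R^d$ under slow variation conditions that require neither homogeneity nor convexity. This covers superlinear drifts, a case left open in~\cite{BBLZ} even for $d=1$.

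The proof uses the accumulated area as a clock. The generator remains self-adjoint in this clock, so the area collected before an exponential time is a mixture of exponential variables. This is the classical complete monotonicity of passage times of reversible chains~\cite{Keilson}. The new step is a comparison, in both directions, between the bottom of the mixing measure and non-negative subsolutions. One direction uses Kato's inequality, and the other a series in the spirit of Rubio de Francia's iteration~\cite{RdF}. The application to diffusions relies on Agmon's method~\cite{Agmon}, and on a lower bound for a ground state of the kind proved by Carmona and Simon~\cite{CS}. Using tunnelling exponents to describe an operator that is not semibounded is familiar from the work of Bender and Wu~\cite{BW}.

Section~\ref{sec:main} contains the assumptions and the main theorem, and Section~\ref{sec:examples} the applications. The main theorem is proved in Section~\ref{sec:proof} and its version for Langevin dynamics in Section~\ref{sec:langevin}. Section~\ref{sec:discussion} comments on the cases that remain open.

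\section{Large deviations beyond the exponential scale}
\label{sec:main}

Let $(X_t)_{t\geq0}$ be a Markov process with c\`adl\`ag paths in a Polish space, with semigroup~$(P_t)_{t\geq0}$ and invariant probability measure~$\mu$. We write~$\proba$ for the stationary law, $\proba_y$ for the law started from~$y$, and $\|\cdot\|$ for the norm of~$L^2(\mu)$. The generator on~$L^2(\mu)$ is~$L$, its domain is~$\cD$, and $\cE(\varphi)=-\mu(\varphi L\varphi)$. Given a measurable function~$f$, we set
\[
A_T=\int_0^Tf(X_t)\,dt,\qquad m=\mu(f).
\]

\begin{assumption}
\label{as:basic}
The process is reversible with respect to~$\mu$ and has a spectral gap: there is $\gamma>0$ such that $\cE(\varphi)\geq\gamma\|\varphi-\mu(\varphi)\|^2$ for all $\varphi\in\cD$. The function~$f$ is bounded below and $\mu(|f|^k)<+\infty$ for all $k\geq1$.
\end{assumption}

\begin{assumption}[Infinite free energy]
\label{as:infinite}
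For every $\theta>0$,
\[
\Lambda(\theta):=\sup\big\{\theta\mu(f\varphi^2)-\cE(\varphi):\ \varphi\in\cD,\ \|\varphi\|=1\big\}=+\infty.
\]
\end{assumption}

The second assumption only excludes the case of exponential decay, see Remark~\ref{rem:main}. The following object replaces the free energy.

\begin{definition}
\label{def:Q}
Fix $r>m$. For $\theta>0$, the set of normalized subsolutions is
\[
\cU_\theta=\big\{u\in\cD:\ u\geq0,\ \ \mu(u)=1,\ \ Lu+\theta(f-r)u\geq0\ \ \mu\text{-a.e.}\big\}.
\]
Their least R\'enyi entropy of order two and its concave Legendre transform are
\begin{equation}
\label{eq:SQ}
S(\theta)=\inf_{u\in\cU_\theta}\log\mu(u^2),\qquad
Q(b)=\inf_{\theta>0}\big\{\theta b+S(\theta)\big\},\quad b\geq0.
\end{equation}
\end{definition}

\begin{theorem}
\label{th:main}
Under Assumptions~\ref{as:basic} and~\ref{as:infinite}, the function~$Q$ is finite, concave and non-decreasing. As $b\to+\infty$, we have $Q(b)/b\to0$ and $Q(b)/\log b\to+\infty$, and different values of~$r$ give asymptotically equivalent functions~$Q$. Moreover,
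\begin{equation}
\label{eq:main}
\forall\,x>0,\qquad
\lim_{T\to+\infty}\frac{1}{Q(xT)}\log\proba\left(\frac{A_T}{T}\geq m+x\right)=-1.
\end{equation}
\end{theorem}

The next statement shows that the power law found in~\cite{Ferre} for independent variables is the only possible one in our setting. Its coefficient is again read from the edge of the domain of a scaled free energy.

\begin{corollary}
\label{cor:main}
Let Assumptions~\ref{as:basic} and~\ref{as:infinite} be satisfied.
\begin{enumerate}
\item Suppose that, for some speed~$v_T$, the quantity $-v_T^{-1}\log\proba(A_T/T\geq m+x)$ has a limit in $(0,+\infty)$ for all~$x$ in a non-empty open subinterval of~$(0,+\infty)$. Then~$Q$ is regularly varying with an index $\alpha\in[0,1]$, and there is $\xi>0$ such that the limit exists and equals $\xi x^\alpha$ for all $x>0$.
\item If~$Q$ is regularly varying with index $\alpha\in(0,1]$, then $A_T/T$ satisfies a large deviations principle at speed~$Q(T)$. The rate function equals $(z-m)^\alpha$ for $z\geq m$, and $+\infty$ for $z<m$.
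\item Let $\alpha\in(0,1)$, let $\tau^\eps$ be an independent exponential time of rate~$\eps$, and let~$\xi_\eps$ be the supremum of the $\eta\geq0$ for which $\E[\exp(\eta(A_{\tau^\eps})_+^\alpha)]$ is finite. Then $\lim_{\eps\to0}\xi_\eps=\liminf_{b\to+\infty}Q(b)/b^\alpha$.
\end{enumerate}
\end{corollary}

\begin{remark}
\label{rem:main}
\leavevmode
\begin{itemize}
\item If Assumption~\ref{as:basic} holds and Assumption~\ref{as:infinite} fails, upper deviations are exponentially rare. To see this, take $f\geq0$. Finiteness of one~$\Lambda(\theta_0)$ and the spectral gap give $\mu(f\psi^2)\leq C\cE(\psi)$ for centered~$\psi$. Hence, for $\varphi=\mu(\varphi)+\psi$ of norm one and small~$\theta$,
\[
\theta\mu\big((f-m)\varphi^2\big)-\cE(\varphi)\leq2\theta\|f\|\|\psi\|-(1-C\theta)\cE(\psi)\leq C'\theta^2.
\]
So $\Lambda(\theta)\leq\theta m+C'\theta^2$, and we conclude with the Feynman--Kac bound $\E[\e^{\theta A_T}]\leq\e^{T\Lambda(\theta)}$ of~\cite{Wu}. Under Assumption~\ref{as:basic}, Theorem~\ref{th:main} thus covers all the cases that the exponential theory misses.
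\item The set~$\cU_\theta$ is defined by linear constraints, so $\e^{S(\theta)}$ is the value of a convex quadratic problem in which time does not appear. Informally, $S(\theta)$ is the cost of reaching a region where area can be collected at the price~$\theta$ per unit.
\item Concavity of~$Q$ makes one large excursion at least as cheap as several smaller ones. For independent variables this property comes from an assumption on the tail. Here it is part of the conclusion.
\end{itemize}
\end{remark}

\section{Applications}
\label{sec:examples}

Our main application is the overdamped Langevin dynamics on~$\R^d$,
\begin{equation}
\label{eq:langevin}
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\qquad \mu(dy)=\e^{-V(y)}dy.
\end{equation}

\begin{assumption}
\label{as:langevin}
The potential~$V$ is smooth and $\int\e^{-V}=1$. The observable $f\geq0$ is continuous, and of class~$C^1$ outside a ball. As $|y|\to+\infty$,
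\[
\liminf|\nabla V|>0,\quad|\nabla^2V|=\mathrm{o}\big(|\nabla V|^2\big),\quad
|\nabla f|=\mathrm{o}\big((f+|\nabla V|^2)|\nabla V|\big),\quad
\limsup\frac{f}{|\nabla V|^2}=+\infty.
\]
\end{assumption}

The two middle conditions say that the force and the observable vary slowly on the length scale $1/|\nabla V|$. The last one puts us outside the class treated in~\cite{FS}, where~$f$ is negligible compared to~$|\nabla V|^2$. Let~$w$ be any smooth positive function equal to~$|\nabla V|$ outside a ball. We define the Agmon distance
\begin{equation}
\label{eq:agmon}
D(\theta)=\inf_{\omega}\int_\omega\sqrt{(w^2-4\theta f)_+}\,|dy|,
\end{equation}
where~$\omega$ ranges over Lipschitz paths from the origin to the set $\{4\theta f\geq w^2\}$.

\begin{theorem}
\label{th:langevin}
Under Assumption~\ref{as:langevin}, the dynamics~\eqref{eq:langevin} satisfies Assumptions~\ref{as:basic} and~\ref{as:infinite}, and
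\[
Q(b)\underset{b\to+\infty}{\sim}\inf_{\theta>0}\big\{\theta b+D(\theta)\big\}.
\]
Moreover, \eqref{eq:main} also holds under~$\proba_y$ for every $y\in\R^d$.
\end{theorem}

For powers, the result is explicit. We write~$\mathrm{B}$ for the Beta function.

\begin{prop}[Power potentials]
\label{prop:power}
Let~$V$ be smooth and $f\geq0$ be continuous. Suppose that $V(y)=|y|^q/q+\mathrm{const}$ outside a ball of~$\R^d$, with $q\geq1$.
\begin{enumerate}
\item If $f(y)=|y|^p$ outside a ball and $n:=p-2q+2>0$, then $Q(b)\sim\xi b^\alpha$ with
\[
\alpha=\frac{q}{p-q+2},\qquad
\xi=(4\alpha)^{-\alpha}\left(\frac{\mathrm{B}(q/n,3/2)}{n(1-\alpha)}\right)^{1-\alpha}.
\]
\item If $f(y)=|y|^{2q-2}(\log|y|)^k$ outside a ball, with $k>0$, then $Q(b)\sim\dfrac{q^k}{4}\dfrac{b}{(\log b)^k}$.
\end{enumerate}
\end{prop}

For $d=1$ and $1<q\leq2$, the first case is the model of~\cite{BBLZ}, up to a smoothing of~$V$ at the origin. The second case lies between the exponential and stretched exponential regimes. Its speed is $T/(\log T)^k$ and its rate function is linear above the mean.

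We also treat the continuous time analogue of an independent sequence. Here the tail of the observable may be arbitrarily irregular.

\begin{prop}[Independent resampling]
\label{prop:refresh}
Let~$X$ be resampled from~$\mu$ at rate one, so that $Lu=\mu(u)-u$. Let $f\geq0$ have moments of all orders and not be essentially bounded, and set $\ell(z)=-\log\mu(f\geq z)$. Then Theorem~\ref{th:main} applies, with
\[
Q(b)\sim\inf_{z>0}\Big\{\frac bz+\ell(z)\Big\}.
\]
\end{prop}

Since $Q(b)=\mathrm{o}(b)$ and $S\geq0$, only arbitrarily small values of~$\theta$ matter in~\eqref{eq:SQ} for large~$b$. We use this fact repeatedly.

\begin{proof}[Proof of Propositions~\ref{prop:power} and~\ref{prop:refresh}]
In Proposition~\ref{prop:power}, Assumption~\ref{as:langevin} holds, and radial paths are optimal in~\eqref{eq:agmon} up to a bounded error. In the first case,
\[
D(\theta)\sim\int_0^{(4\theta)^{-1/n}}s^{q-1}\sqrt{1-4\theta s^n}\,ds=c\,\theta^{-q/n},\qquad
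c=\frac{4^{-q/n}}{n}\,\mathrm{B}\Big(\frac qn,\frac32\Big).
\]
The minimum of $\theta b+c\theta^{-q/n}$ is $(b/\alpha)^\alpha(c/(1-\alpha))^{1-\alpha}$, which is the announced value. In the second case, $\log D(\theta)\sim q(4\theta)^{-1/k}$. Take $\theta=\lambda q^k/(4(\log b)^k)$. Then $D(\theta)=\mathrm{o}(\theta b)$ if $\lambda>1$, while $D(\theta)\geq b$ for large~$b$ if $\lambda<1$. The claim follows because~$D$ is non-increasing.

In Proposition~\ref{prop:refresh}, the gap equals one. Testing with the normalized indicator of $\{f\geq z\}$ gives $\Lambda(\theta)\geq\theta z-1$ for every~$z$, so Assumption~\ref{as:infinite} holds. A density~$u\in L^2(\mu)$ belongs to~$\cU_\theta$ exactly when $(1-\theta(f-r))u\leq1$. The normalized indicator of $\{f\geq r+1/\theta\}$ satisfies this, so $S(\theta)\leq\ell(r+1/\theta)$. Conversely, let $u\in\cU_\theta$ and $\delta\in(0,1)$. On $G=\{\theta f<1-\delta\}$ we have
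\[
u\leq1+\theta(f-r)+\theta^2(f-r)^2/\delta.
\]
Thus $\mu(u\ind_{G^c})\geq\theta(r-m)/2$ for small~$\theta$. By the Cauchy--Schwarz inequality, $S(\theta)\geq\ell((1-\delta)/\theta)-\mathrm{O}(\log(1/\theta))$. The error term is negligible because~$f$ has all moments. We insert both bounds in~\eqref{eq:SQ} and let $\delta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

Adding the same constant to~$f$ and~$r$ changes neither~$\cU_\theta$ nor $A_T-mT$. We therefore assume in this section that $f\geq1$. If an event~$G$ depends on the path before time~$t$ and an event~$G'$ on the path after time~$t+s$, the Markov property and the spectral gap give
\begin{equation}
\label{eq:mixing}
|\proba(G\cap G')-\proba(G)\proba(G')|\leq\e^{-\gamma s}.
\end{equation}

\subsection{Preliminaries}

\subsubsection*{The area as a clock}
Let $g=\min(f,M)$ with $M\geq1$, and let $\kappa\geq0$ be a bounded measurable function. We denote by $\langle\cdot,\cdot\rangle_g$ and $\|\cdot\|_g$ the scalar product and norm of~$L^2(g\mu)$. On this space the operator
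\begin{equation}
\label{eq:H}
H=g^{-1}(\kappa-L),\qquad\text{with domain }\cD,
\end{equation}
is self-adjoint and non-negative. For $s>0$, the Feynman--Kac formula gives
\[
(s+H)^{-1}\varphi(y)=(sg+\kappa-L)^{-1}(g\varphi)(y)
=\E_y\int_0^\infty\e^{-\int_0^t(sg+\kappa)(X_{t'})dt'}(g\varphi)(X_t)\,dt.
\]
In particular, the resolvent preserves positivity. Let~$\tau_b$ be the time at which $\int_0^tg(X_{t'})\,dt'$ reaches~$b$. We take $\varphi=1$, substitute $t=\tau_b$ and invert the Laplace transform, which yields
\begin{equation}
\label{eq:hb}
h_b(y):=\big(\e^{-bH}1\big)(y)=\E_y\left[\e^{-\int_0^{\tau_b}\kappa(X_t)dt}\right]\in[0,1].
\end{equation}
Since $1\in\cD$, we have $h_b\in\cD$, and $b\mapsto h_b$ is continuously differentiable in~$L^2(\mu)$. No constant below depends on~$M$.

\subsubsection*{From spectral subspaces to subsolutions}
The spectrum of~$H$ may be continuous, and its spectral projections do not preserve positivity. The next lemma deals with both difficulties.

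\begin{lemma}
\label{lem:majorant}
Let $0\leq s<\theta$ and let~$\kappa$ be a constant with $\kappa\geq r\theta$. If $\varphi\neq0$ belongs to the range of the spectral projection $\ind_{[0,s]}(H)$, then
\[
\e^{-S(\theta)}\geq\left(\frac{\theta-s}{2\theta}\right)^2\frac{\mu(|\varphi|)^2}{\|\varphi\|_g^2}.
\]
\end{lemma}

\begin{proof}
Set $\varphi_k=(H/\theta)^k\varphi$ and $v=\sum_{k\geq0}|\varphi_k|$. Since $\|\varphi_k\|_g\leq(s/\theta)^k\|\varphi\|_g$, we have $\|v\|_g\leq\theta\|\varphi\|_g/(\theta-s)$. The operator $J=\theta(\theta+H)^{-1}$ is a contraction of~$L^2(g\mu)$ that preserves positivity, and $\varphi_k=J(\varphi_k+\varphi_{k+1})$. Taking absolute values and summing over~$k$, we get
\[
|\varphi|\leq v\leq2Jv=:u.
\]
Then $u\in\cD$ and $Hu=\theta(2v-u)\leq\theta u$. Multiplying by~$g$ gives $(\kappa-L)u\leq\theta gu\leq\theta fu$. As $\kappa\geq r\theta$, it follows that $u/\mu(u)\in\cU_\theta$. Finally, $\mu(u)\geq\mu(|\varphi|)$ and $\|u\|\leq\|u\|_g\leq2\|v\|_g$.
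\end{proof}

Fix $\theta>0$ and take $\kappa=r\theta$. By Assumption~\ref{as:infinite} and monotone convergence, for large~$M$ there is $\varphi\in\cD$ with $\langle\varphi,H\varphi\rangle_g<\theta\|\varphi\|_g^2$. The spectrum of~$H$ then meets $[0,\theta)$, and Lemma~\ref{lem:majorant} shows that $S(\theta)<+\infty$. This holds for every $\theta>0$, so~$Q$ is finite and
\begin{equation}
\label{eq:sublinear}
Q(b)=\mathrm{o}(b).
\end{equation}
As an infimum of non-negative increasing affine functions, $Q$ is non-negative, non-decreasing and concave. In particular,
\begin{equation}
\label{eq:concave}
Q(z)\geq\frac zb\,Q(b)\qquad\text{for }0\leq z\leq b.
\end{equation}

\subsection{Proof of the lower bound}

The main point is that the area~$b$ can be collected at cost~$Q(b)$ within a time of order~$Q(b)$.

\begin{lemma}
\label{lem:lower}
For every $\delta\in(0,1)$ there is $C>0$ such that, for all large~$b$ and all $t\geq C(1+Q(b))$,
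\[
\proba(A_t\geq b)\geq C^{-1}\e^{-(1+\delta)^2Q(b)}.
\]
\end{lemma}

Choose $\theta>0$ and $u\in\cU_\theta$ such that
\begin{equation}
\label{eq:choice}
\theta b+\log\|u\|^2\leq Q(b)+1.
\end{equation}
By~\eqref{eq:sublinear}, $\theta\to0$ as $b\to+\infty$. We prove the lemma in three steps:
\begin{itemize}
\item kill the process where~$u$ is not large, which limits the duration of an excursion;
\item bound from below the probability of surviving until the area $z=b/2$ is collected;
\item glue two such pieces of trajectory by reversibility.
\end{itemize}

\subsubsection*{Killing where the subsolution is small}
Set
\[
c=\frac{r+m}{2m}>1,\qquad r_0=r-cm=\frac{r-m}{2},\qquad\bar u=(u-c)_+,\qquad\kappa=\ind_{\{u\leq c\}}.
\]
Integrating the inequality that defines~$\cU_\theta$ gives $\mu(fu)\geq r$, hence $\mu(f\bar u)\geq r_0$. By Markov's inequality, $\mu(\kappa)\geq1-1/c$. For $\varphi=\mu(\varphi)+\psi\in\cD$ we have $\mu(\kappa)\mu(\varphi)^2\leq2\mu(\kappa\varphi^2)+2\|\psi\|^2$ and $\|\psi\|^2\leq\cE(\varphi)/\gamma$. Therefore
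\begin{equation}
\label{eq:gamma1}
\kappa-L\geq\gamma_1\quad\text{on }L^2(\mu),
\end{equation}
where $\gamma_1>0$ depends only on~$\gamma$ and~$c$. With this~$\kappa$ in~\eqref{eq:H} and~\eqref{eq:hb}, define
\[
p(s)=\langle1,h_s\rangle_g,\qquad F(s)=\langle\bar u,h_s\rangle_g.
\]
By the spectral theorem, $p$ is the Laplace transform of a positive measure, so it is log-convex. Moreover,
\begin{equation}
\label{eq:pbounds}
p(0)\leq m,\qquad\int_0^\infty p(s)\,ds=\mu\big(g(\kappa-L)^{-1}g\big)\leq\frac{\|f\|^2}{\gamma_1}.
\end{equation}

\subsubsection*{A differential inequality for the survival probability}
We have $P_t\bar u\geq(P_tu-c)_+\geq\bar u+\ind_{\{u>c\}}(P_tu-u)$. We subtract~$\bar u$, integrate against $h_s/t$ and let $t\to0$. By symmetry of~$P_t$, this gives Kato's inequality
\[
\mu(\bar uLh_s)\geq\mu\big(h_s\ind_{\{u>c\}}Lu\big).
\]
Now $\kappa\bar u=0$, $Lu\geq-\theta fu$ and $0\leq h_s\leq1$. With $\eps_M=\mu((f-g)u)$ we obtain
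\[
F'(s)=\mu(\bar uLh_s)\geq-\theta F(s)-c\theta p(s)-\theta\eps_M.
\]
As $M\to+\infty$, $\eps_M\to0$ and $F(0)\to\mu(f\bar u)\geq r_0$. We fix~$M$ so large that $F(0)-\e^{\theta z}\eps_M\geq r_0/2$. Integration over $[0,z]$ then gives
\begin{equation}
\label{eq:duhamel}
\e^{\theta z}F(z)\geq\frac{r_0}{2}-c\theta\int_0^z\e^{\theta s}p(s)\,ds.
\end{equation}

Suppose that $p(z)\leq m\e^{-(1+\delta)\theta z}$. By log-convexity, $p(s)\leq m\e^{-(1+\delta)\theta s}$ on $[0,z]$. Splitting the integral at $K/\theta$ and using~\eqref{eq:pbounds}, we find for every $K>0$ that
\[
c\theta\int_0^z\e^{\theta s}p(s)\,ds\leq\frac{c\theta\e^K\|f\|^2}{\gamma_1}+\frac{cm}{\delta}\e^{-\delta K}.
\]
This is at most $r_0/4$ if we first take~$K$ large, and then~$b$ large so that~$\theta$ is small. By~\eqref{eq:duhamel}, $F(z)\geq r_0\e^{-\theta z}/4$.

Whether or not the supposition holds, we therefore have $\max(p(z),F(z))\geq c_0\e^{-(1+\delta)\theta z}$, with $c_0=\min(m,r_0/4)$. Since $\|u\|\geq1$, both $p(z)$ and $F(z)$ are at most $\|u\|\,\|fh_z\|$. H\"older's inequality, the moments of~$f$ and the bound $h_z\leq1$ give $\|fh_z\|\leq C_\delta\|h_z\|^{1/(1+\delta)}$. In view of~\eqref{eq:choice}, we conclude that
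\begin{equation}
\label{eq:hlower}
\|h_z\|^2\geq c_1\e^{-(1+\delta)^2Q(b)},
\end{equation}
with $c_1>0$ independent of~$b$.

\subsubsection*{Gluing and conclusion}
In~\eqref{eq:hb}, distinguish whether $\tau_z\leq t/2$ or not. As $g\leq f$, this gives
\[
h_z(y)\leq\proba_y(A_{t/2}\geq z)+\E_y\left[\e^{-\int_0^{t/2}\kappa(X_s)ds}\right].
\]
The last term has norm at most $\e^{-\gamma_1t/2}$ by~\eqref{eq:gamma1}. By reversibility and the Markov property at time~$t/2$,
\[
\int\proba_y(A_{t/2}\geq z)^2\,\mu(dy)=\proba\big(A_{t/2}\geq z,\ A_t-A_{t/2}\geq z\big)\leq\proba(A_t\geq b).
\]
Hence $\proba(A_t\geq b)^{1/2}\geq\|h_z\|-\e^{-\gamma_1t/2}$. Together with~\eqref{eq:hlower}, this proves Lemma~\ref{lem:lower}.

We draw two consequences. First, Jensen's inequality gives $\proba(A_t\geq b)\leq\mu(f^k)(t/b)^k$ for every $k\geq1$. Taking $t=C(1+Q(b))$ in Lemma~\ref{lem:lower}, we get $k\log b\leq5Q(b)+C_k$ for large~$b$. Thus
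\begin{equation}
\label{eq:superlog}
Q(b)/\log b\xrightarrow[b\to+\infty]{}+\infty.
\end{equation}

Second, let $\delta\in(0,1/3)$ and $b=(x+3\delta m)T$. By~\eqref{eq:mixing},
\[
\proba\big(A_T\geq(m+x)T\big)\geq\proba(A_{\delta T}\geq b)\,\proba\big(A_T-A_{2\delta T}\geq(1-3\delta)mT\big)-\e^{-\gamma\delta T}.
\]
The second probability on the right tends to one by the ergodic theorem. By~\eqref{eq:sublinear}, Lemma~\ref{lem:lower} applies to the first one, and the term $\e^{-\gamma\delta T}$ is negligible. Finally, $Q(b)\leq(1+3\delta m/x)Q(xT)$ by~\eqref{eq:concave}. Letting $\delta\to0$ gives the lower bound in~\eqref{eq:main}.

\subsection{Upper bound}

\subsubsection*{A non-asymptotic estimate}

\begin{lemma}
\label{lem:upper}
For every $\delta\in(0,1)$ there is $C\geq1$ such that, for all $\theta\in(0,1]$ and $t,b\geq0$,
\[
\proba(A_t\geq b)\leq C\e^{r\theta t}\left(\e^{-\theta b}+\e^{-(1-\delta)Q(b)}\right).
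\]
\end{lemma}

\begin{proof}
Take the constant $\kappa=r\theta$ in~\eqref{eq:H}. Let~$\nu$ be the spectral measure of~$H$ associated with the vector $1/g\in L^2(g\mu)$. Its mass is $\mu(1/g)\leq1$. Set
\[
\Phi(z)=\E\big[\e^{-\kappa\tau_z}\big]=\big\langle1/g,\e^{-zH}1\big\rangle_g.
\]
This function tends to zero at infinity. Since $H1=\kappa/g$,
\begin{equation}
\label{eq:density}
-\Phi'(z)=\kappa\int\e^{-zs}\nu(ds)=\kappa z\int_0^\infty\e^{-zs}\nu([0,s])\,ds.
\end{equation}
The function $\varphi=\ind_{[0,s]}(H)(1/g)$ satisfies $\mu(\varphi)=\langle1/g,\varphi\rangle_g=\|\varphi\|_g^2=\nu([0,s])$. When $\theta':=s+1/z\leq\theta$, Lemma~\ref{lem:majorant} applied with~$\theta'$ and the definition of~$Q$ give
\[
\nu([0,s])\leq4z^2\e^{-S(\theta')}\leq4z^2\e^{1+sz-Q(z)}.
\]
For the other values of~$s$ we use $\nu([0,s])\leq1$. Then~\eqref{eq:density} yields
\[
-\Phi'(z)\leq\e\,r\theta\left(4z^3\e^{-Q(z)}+\e^{-\theta z}\right).
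\]
We integrate over $[b,+\infty)$. Since~$Q$ is non-decreasing, and $z^3\e^{-\delta Q(z)}$ is integrable by~\eqref{eq:superlog}, we get $\Phi(b)\leq C(\e^{-\theta b}+\e^{-(1-\delta)Q(b)})$. Next, $\proba(\tau_b\leq t)\leq\e^{r\theta t}\Phi(b)$. Letting $M\to+\infty$ proves the estimate for the event $\{A_t>b\}$. It extends to $\{A_t\geq b\}$ by continuity of the right hand side when $b>0$, and it is trivial when $b=0$.
\end{proof}

\subsubsection*{Independence of the level~$r$}
Let~$Q$ and~$\widetilde Q$ be associated with two levels $r,\tilde r>m$. We apply Lemma~\ref{lem:lower} to~$\widetilde Q$, with its constant~$C$ and $t=C(1+\widetilde Q(b))$. We apply Lemma~\ref{lem:upper} to~$Q$, with the same~$t$ and a fixed $\theta\leq1$ such that $Cr\theta\leq\delta$. By~\eqref{eq:sublinear} the term $\e^{-\theta b}$ is negligible, so
\[
(1-\delta)Q(b)\leq\big((1+\delta)^2+\delta\big)\widetilde Q(b)+\mathrm{O}(1).
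\]
We let $b\to+\infty$, then $\delta\to0$, and exchange the two levels. This proves that $Q\sim\widetilde Q$.

\subsubsection*{Decomposition into finitely many blocks}
Fix $\delta\in(0,1)$, an integer $N\geq2$ and a level $r\in(m,m+x)$. Set $b=xT$ and $\theta=(1-\delta)Q(b)/b$, which belongs to $(0,1]$ for large~$T$. Cut $[0,T]$ into~$N^2$ equal intervals, and sort them into~$N$ classes according to their index modulo~$N$. On every trajectory, one of the classes carries an area at most $A_T/N$.

Removing a given class leaves at most $N+1$ blocks, separated by gaps of length $T/N^2$. Their lengths satisfy $t_i\leq T/N$ and $\sum_it_i\leq T$. Let~$Y_i$ be the integral of~$f(X_t)$ over the $i$-th block. By a union bound over the classes, it suffices to estimate the probability of
\[
\sum_iY_i\geq\Big(1-\frac1N\Big)(m+x)T.
\]
By stationarity, Lemma~\ref{lem:upper} and~\eqref{eq:concave},
\begin{equation}
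\label{eq:block}
\forall\,z\in[0,b],\qquad\proba(Y_i\geq z)\leq2C\e^{\theta(rt_i-z)}.
\end{equation}
So the probability that some~$Y_i$ reaches~$b$ is at most $2C(N+1)\e^{-\theta T(x-r/N)}$.

If all the~$Y_i$ are smaller than~$b$, we round them down to multiples~$z_i$ of $T/N^2$. Then
\[
\sum_iz_i\geq Tx_N,\qquad x_N=\Big(1-\frac1N\Big)(m+x)-\frac2N.
\]
There are at most $(xN^2+1)^{N+1}$ possible vectors~$(z_i)$, a number that does not depend on~$T$. For each of them, \eqref{eq:mixing} and~\eqref{eq:block} give
\[
\proba\big(Y_i\geq z_i\text{ for all }i\big)\leq(2C)^{N+1}\e^{-\theta T(x_N-r)}+N\e^{-\gamma T/N^2}.
\]
Recall that $\theta T=(1-\delta)Q(xT)/x$, which tends to infinity and is~$\mathrm{o}(T)$. We let $T\to+\infty$, then $N\to+\infty$ and $\delta\to0$, and obtain
\[
\limsup_{T\to+\infty}\frac{1}{Q(xT)}\log\proba\big(A_T\geq(m+x)T\big)\leq-\frac{m+x-r}{x}.
\]
By the previous step, the left hand side does not depend on~$r$. Letting~$r$ decrease to~$m$ completes the proof of Theorem~\ref{th:main}.\qed

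\subsection{Proof of Corollary~\ref{cor:main}}

In the first statement, \eqref{eq:main} shows that $Q(\lambda b)/Q(b)$ has a positive finite limit for all~$\lambda$ in an interval. By the characterization theorem~\cite[Theorem~1.4.1]{BGT}, the limit then exists for all $\lambda>0$ and equals~$\lambda^\alpha$ for some real~$\alpha$. Monotonicity and~\eqref{eq:concave} force $\alpha\in[0,1]$, and we use~\eqref{eq:main} once more to conclude.

For the second statement, apply the first point of Remark~\ref{rem:main} to the bounded observable $-\min(f,M)$ with~$M$ large. This shows that deviations below~$m$ are exponentially rare, hence negligible at speed~$Q(T)$. By~\eqref{eq:main}, upper tails have the rate~$x^\alpha$, which is continuous and strictly increasing. The upper bound for closed sets follows. The lower bound for an interval follows by subtracting two tails, or from the ergodic theorem if the interval is a neighbourhood of~$m$.

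For the third statement, note that $\xi_\eps=\liminf_{b\to+\infty}-b^{-\alpha}\log\proba(A_{\tau^\eps}\geq b)$. This number does not change when a constant is added to~$f$, because~$\tau^\eps$ has an exponential tail. We use Lemma~\ref{lem:lower}, and Lemma~\ref{lem:upper} with $\theta=\min(1,\eps/(2r))$. For large~$b$ they give
\[
C^{-1}\e^{-\eps C(1+Q(b))-(1+\delta)^2Q(b)}\leq\proba(A_{\tau^\eps}\geq b)\leq2C\left(\e^{-\theta b}+\e^{-(1-\delta)Q(b)}\right),
\]
where~$C$ depends on~$\delta$ but not on~$\eps$. It remains to let $b\to+\infty$, $\eps\to0$ and $\delta\to0$, in this order.\qed

\section{Proof of Theorem~\ref{th:langevin}}
\label{sec:langevin}

We use the following standard facts~\cite{BGL}. The process~\eqref{eq:langevin} is reversible and does not explode. Its generator $L=\Delta-\nabla V\cdot\nabla$ is essentially self-adjoint on~$C_c^\infty$. Its Dirichlet form is $\cE(\varphi)=\mu(|\nabla\varphi|^2)$, with domain~$H^1(\mu)$.

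\subsection{Preliminaries}

\subsubsection*{Geometry and verification of the assumptions}
Set $W=w^2/4$ and $\sigma=f/W$. Let~$\varrho$ be the distance to the origin in the metric $w|dy|$. The function~$w$ is bounded below by a positive constant, so $\varrho\to+\infty$ at infinity. Assumption~\ref{as:langevin} gives $|\nabla\log w|+|\nabla\log(1+\sigma)|=\mathrm{o}(w)$. Integrating along paths, we obtain the following as $|y|\to+\infty$.
\begin{enumerate}
\item[(a)] $|\log w|+\log(1+\sigma)=\mathrm{o}(\varrho)$.
\item[(b)] For fixed $\rho>0$, the ratios $w/w(y)$ and $(1+\sigma)/(1+\sigma(y))$ tend to one uniformly on the ball $B(y,\rho/w(y))$.
\end{enumerate}

The map $\varphi\mapsto\varphi\e^{-V/2}$ conjugates~$-L$ to the operator $-\Delta+U$ on $L^2(dy)$, where
\[
U=\tfrac14|\nabla V|^2-\tfrac12\Delta V=(1+\mathrm{o}(1))W.
\]
Since $\liminf U>0$, the essential spectrum is bounded away from zero. The kernel of~$L$ consists of constants, so there is a spectral gap. Moreover $\cE(\varphi)\geq\mu(U\varphi^2)$. Hence, for every $\eta\in(0,1)$, there are a compact set~$K_\eta$ and a constant~$C_\eta$ such that
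\begin{equation}
\label{eq:hardy}
\forall\,\varphi\in H^1(\mu),\qquad(1-\eta)\mu(W\varphi^2)\leq\cE(\varphi)+C_\eta\,\mu(\ind_{K_\eta}\varphi^2).
\end{equation}
For $\beta\in(0,1)$, the function $\varphi=\e^{\beta\min(\varrho,j)/2}$ satisfies $\cE(\varphi)\leq\beta^2\mu(W\varphi^2)$. Taking $\eta<1-\beta^2$ and letting $j\to+\infty$, we get
\begin{equation}
\label{eq:expmoment}
\forall\,\beta\in(0,1),\qquad\mu(\e^{\beta\varrho})<+\infty.
\end{equation}
By~(a), $f$ has moments of all orders, so Assumption~\ref{as:basic} holds. Next, take points~$y$ along which $\sigma(y)\to+\infty$, and let $\varphi\e^{-V/2}$ be a normalized smooth bump on $B(y,1/w(y))$. By~(b), $\theta\mu(f\varphi^2)-\cE(\varphi)\geq W(y)(\theta\sigma(y)/2-C)$. This proves Assumption~\ref{as:infinite}.

\subsubsection*{A coercivity estimate}
Fix $\delta\in(0,1/4)$. From now on, asymptotic notation refers to $\theta\to0$, and constants may depend on~$\delta$. Set
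\[
a=\sqrt{\max(1-\theta\sigma,\delta)},\qquad R=5\log(1/\theta),\qquad r_0=\frac{r-m}{2},
\]
and let~$\zeta$ be the distance to the origin in the metric $aw|dy|$. Note that
\[
\sqrt\delta\,\varrho\leq\zeta\leq\varrho,\qquad(1-a^2)W=\min\big(\theta f,(1-\delta)W\big).
\]

\begin{lemma}
\label{lem:coercive}
For small~$\theta$ and all $\varphi\in H^1(\mu)$,
\[
\cB(\varphi):=\cE(\varphi)+r\theta\|\varphi\|^2-\mu\big((1-a^2)W\varphi^2\big)
\geq r_0\theta\|\varphi\|^2+(1-\delta)\mu\big(a^2W\ind_{\{\varrho>R\}}\varphi^2\big).
\]
\end{lemma}

\begin{proof}
Let $Z=(1-a^2)W+(1-\delta)a^2W\ind_{\{\varrho>R\}}$. We must show that $\mu(Z\varphi^2)\leq\cE(\varphi)+(r-r_0)\theta\|\varphi\|^2$. On $\{\varrho\leq R\}$ we have $0\leq Z\leq\theta f$, and~$\theta f$ tends to zero uniformly there by~(a). On $\{\varrho>R\}$ we have $0\leq Z\leq(1-\delta^2)W$. By~(a) and~\eqref{eq:expmoment},
\[
\mu\big((W+W^2)\ind_{\{\varrho>R\}}\big)=\mathrm{O}(\e^{-R/2})=\mathrm{o}(\theta^2).
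\]
Hence $\mu(Z)\leq m\theta+\mathrm{o}(\theta)$ and $\|Z\|=\mathrm{O}(\theta)$.

Write $\varphi=\mu(\varphi)+\psi$. The spectral gap and~\eqref{eq:hardy} give $\mu(W\psi^2)\leq C\cE(\psi)$. The cutoff $\chi=\min(1,(2\varrho/R-1)_+)$ satisfies $|\nabla\chi|\leq2w/R$, so $\cE(\chi\psi)\leq(1+\mathrm{o}(1))\cE(\psi)$. It vanishes on any given compact set when~$\theta$ is small. Applying~\eqref{eq:hardy} to~$\chi\psi$, we therefore get $\mu(W\ind_{\{\varrho>R\}}\psi^2)\leq(1+\mathrm{o}(1))\cE(\psi)$, uniformly in~$\psi$. Thus $\mu(Z\psi^2)\leq(1-\delta^2/2)\cE(\psi)$ for small~$\theta$. By the spectral gap and Young's inequality,
\[
\mu(Z\varphi^2)\leq\mu(\varphi)^2\mu(Z)+2|\mu(\varphi)|\,\|Z\|\|\psi\|+\Big(1-\frac{\delta^2}{2}\Big)\cE(\psi)
\leq\cE(\varphi)+\big(m\theta+\mathrm{o}(\theta)\big)\|\varphi\|^2.
\]
This suffices, because $r-r_0>m$.
\end{proof}

\subsection{Lower bound on the entropy}

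Let~$D_*$ be the minimum of~$\zeta$ on $\{\theta\sigma\geq1-\delta\}$. Comparing the two metrics gives $D_*\geq D(\theta/(1-\delta))$. On the bounded set $\Omega=\{\zeta<D_*\}$ we have $(1-a^2)W=\theta f$. Since $\varrho\leq\zeta/\sqrt\delta$, property~(a) shows that
\[
R=\mathrm{o}(D_*),\qquad\sup_\Omega W\leq\e^{\mathrm{o}(D_*)}.
\]
With $\beta=1-\delta$, define
\[
\chi=\exp\left(\frac\beta2\big(D_*-\max(\zeta,R)\big)_+\right)-1.
\]
This Lipschitz function vanishes outside~$\Omega$, and $|\nabla\chi|^2\leq\beta^2a^2W(1+\chi)^2\ind_{\{R<\zeta<D_*\}}$.

Let $u\in\cU_\theta$. The identity $\cE(\chi u)=\mu(|\nabla\chi|^2u^2)-\mu(\chi^2uLu)$ and the subsolution inequality give $\cB(\chi u)\leq\mu(|\nabla\chi|^2u^2)$. As $\{\zeta>R\}\subset\{\varrho>R\}$, Lemma~\ref{lem:coercive} yields
\[
r_0\theta\|\chi u\|^2\leq\mu\Big(a^2W\big[\beta^2(1+\chi)^2-\beta\chi^2\big]\ind_{\{R<\zeta<D_*\}}u^2\Big).
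\]
The bracket is bounded above by a constant because $\beta<1$. Hence $\|(1+\chi)u\|^2\leq\e^{\mathrm{o}(D_*)}\|u\|^2$. On the other hand, $\mu((1+\chi)^{-2})\leq\e^{R-\beta D_*}\mu(\e^{\beta\varrho})$. By the Cauchy--Schwarz inequality and~\eqref{eq:expmoment},
\[
1=\mu(u)^2\leq\e^{-\beta D_*+\mathrm{o}(D_*)}\|u\|^2,
\]
uniformly in~$u$. For small~$\theta$ we have thus proved that
\begin{equation}
\label{eq:Slower}
S(\theta)\geq(1-2\delta)\,D\Big(\frac{\theta}{1-\delta}\Big).
\end{equation}

\subsection{Upper bound on the entropy}

\subsubsection*{Construction of a subsolution}
Let $\theta'=\theta(1-\delta)/(1+2\delta)$. Take a path admissible for~$D(\theta')$ whose length in~\eqref{eq:agmon} is at most $D(\theta')+1$. Stop it at the first point~$y_*$ where $\theta\sigma=1+2\delta$. Up to this point $a^2\leq1-\theta'\sigma$, so
\begin{equation}
\label{eq:ystar}
\zeta_*:=\zeta(y_*)\leq D(\theta')+1.
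\end{equation}
As $\theta\to0$ we have $|y_*|\to+\infty$, and $\log(1/\theta)+|\log w(y_*)|=\mathrm{o}(\zeta_*)$ by~(a).

Let $B=B(y_*,\rho/w(y_*))$, where $\rho=\rho(\delta,d)$ is chosen so that the first Dirichlet eigenvalue of~$-\Delta$ on~$B$ equals $\delta W(y_*)/2$. For small~$\theta$, property~(b) gives $\theta\sigma\geq1+\delta$ on~$B$, and so $a^2=\delta$ there. For $s\in[0,2\delta]$, consider the potential
\[
U_s=U+r\theta-(1-a^2)W-sW\ind_B.
\]
It satisfies $U_s\geq U+r\theta-\theta f$ everywhere. It also satisfies $U_s\geq\delta W/2$ outside a compact set, so the essential spectrum of $-\Delta+U_s$ is bounded below by a positive constant.

By Lemma~\ref{lem:coercive}, $-\Delta+U_0\geq r_0\theta$. On~$B$ we have $U_{2\delta}=-(\delta+\mathrm{o}(1))W(y_*)$, so the bottom of the spectrum of $-\Delta+U_{2\delta}$ is negative. By continuity, the bottom of the spectrum is zero for some $s\in(0,2\delta)$. It is then an eigenvalue, with a positive eigenfunction~$\psi$ of class~$C^1$.

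Agmon's decay estimate~\cite{Agmon} gives $\e^{c\varrho}\psi\in L^2(dy)$ for some $c>0$, hence $W\psi\in L^2(dy)$ by~(a). Therefore $u=\psi\e^{V/2}$ belongs to~$\cD$, and
\[
Lu=(U_s-U)u\geq-\theta(f-r)u.
\]
So $u/\mu(u)\in\cU_\theta$. Moreover, since $(-\Delta+U_0)\psi=sW\ind_B\psi$,
\begin{equation}
\label{eq:normu}
r_0\theta\|u\|^2\leq s\int_BW\psi^2\,dy,\qquad\text{so that}\qquad\|u\|^2\leq\e^{\mathrm{o}(\zeta_*)}\sup_B\psi^2.
\end{equation}

\subsubsection*{A sharp gradient estimate}
It remains to compare $\sup_B\psi$ with~$\mu(u)$. We have $|U_s|\leq CW$, uniformly in small~$\theta$. Harnack's inequality and interior elliptic estimates~\cite{GT}, applied on the balls $B(y,1/w(y))$, give
\begin{equation}
\label{eq:roughgrad}
|\nabla\log\psi|\leq Cw\quad\text{on }\R^d.
\end{equation}
We claim that there are a closed ball~$K$ centered at the origin and a number $\rho'\geq\rho$, both independent of~$\theta$, such that for small~$\theta$
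\begin{equation}
\label{eq:sharpgrad}
|\nabla\log\psi|\leq\frac{1+\delta}{2}\,aw\quad\text{outside }K\cup B',\qquad B'=B\big(y_*,\rho'/w(y_*)\big).
\end{equation}

Suppose not. Then there are $\theta_j\to0$ and points~$y_j$ at which the inequality fails, with $|y_j|\to+\infty$ and $w(y_*)|y_j-y_*|\to+\infty$. Here~$y_*$, $a$ and~$\psi$ are those associated with~$\theta_j$. We may assume that $a(y_j)/2\to k\in[\sqrt\delta/2,1/2]$. By~(b), for each fixed~$\rho_1$ the ball $B(y_j,\rho_1/w(y_j))$ is eventually disjoint from~$B$. Again by~(b), the functions
\[
\psi_j(z)=\frac{\psi(y_j+z/w(y_j))}{\psi(y_j)}
\]
solve equations $\Delta\psi_j=k_j\psi_j$ whose coefficients~$k_j$ converge to the constant~$k^2$ locally uniformly. By Harnack's inequality and elliptic estimates, a subsequence converges in $C^1_{\mathrm{loc}}$ to a positive solution of $\Delta\psi_\infty=k^2\psi_\infty$ on~$\R^d$. It satisfies $\psi_\infty(0)=1$ and $|\nabla\psi_\infty(0)|\geq(1+\delta)k$. But every positive solution of this equation is a mixture of the functions $z\mapsto\e^{k\,v\cdot z}$ with $|v|=1$, see~\cite{CL}. Hence $|\nabla\psi_\infty|\leq k\psi_\infty$, a contradiction. This proves~\eqref{eq:sharpgrad}.

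Take a path from the origin to~$y_*$ of length at most $\zeta_*+1$ in the metric $aw|dy|$. We integrate~\eqref{eq:sharpgrad} along the portion that ends at its first visit to~$\overline{B'}$ and starts at its last previous visit to~$K$. By~\eqref{eq:roughgrad}, the oscillations of $\log\psi$ on~$K$ and on~$B'$ are bounded. Therefore
\[
\sup_B\psi^2\leq C\e^{(1+\delta)\zeta_*}\inf_K\psi^2\leq C'\e^{(1+\delta)\zeta_*}\mu(u)^2.
\]
With~\eqref{eq:ystar} and~\eqref{eq:normu}, this gives for small~$\theta$
\begin{equation}
\label{eq:Supper}
S(\theta)\leq(1+2\delta)\,D\Big(\frac{1-\delta}{1+2\delta}\,\theta\Big).
\end{equation}

\subsection{Conclusion}

Let $Q_D(b)=\inf_\theta\{\theta b+D(\theta)\}$. Both~$Q(b)$ and~$Q_D(b)$ are~$\mathrm{o}(b)$, so for large~$b$ both infima can be restricted to small~$\theta$. Then~\eqref{eq:Slower} and~\eqref{eq:Supper} give
\[
(1-2\delta)Q_D(b)\leq Q(b)\leq\frac{1+2\delta}{1-\delta}\,Q_D(b).
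\]
Since~$\delta$ is arbitrary, $Q\sim Q_D$.

Finally, fix a starting point~$y$. Let~$\tau$ be the exit time of $B(y,2)$, which has an exponential tail uniformly in the starting point. Let $A'=\int_\tau^{\tau+T}f(X_t)\,dt$ and $C_0=\sup_{B(y,2)}f$. On $\{\tau\leq\delta T\}$ we have $A_T-C_0\delta T\leq A'\leq A_{(1+\delta)T}$. For each~$z$, the function $y'\mapsto\proba_{y'}(A'\geq z)$ is non-negative and $L$-harmonic in $B(y,2)$. By Harnack's inequality, its value at~$y$ is at most a constant times its $\mu$-integral over $B(y,1)$. Hence
\[
\proba_y(A_T\geq z)\leq C\,\proba\big(A_{(1+\delta)T}\geq z-C_0\delta T\big)+C\e^{-c\delta T}.
\]
In the other direction, the law of~$X_1$ under~$\proba_y$ dominates a positive multiple of $\ind_{B(y,1)}\mu$. Together with~\eqref{eq:mixing} and $f\geq0$, this gives
\[
\proba_y(A_T\geq z)\geq c\,\proba\big(A_{(1-\delta)T}\geq z\big)-C\e^{-\gamma\delta T}.
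\]
We take $z=(m+x)T$, apply~\eqref{eq:main} and~\eqref{eq:concave}, and let $\delta\to0$. This proves~\eqref{eq:main} under~$\proba_y$.\qed

\section{Discussion}
\label{sec:discussion}

Under Assumption~\ref{as:basic}, the upper deviations of a time average obey a dichotomy. If the free energy is finite near zero, they are exponentially rare and the top of the spectrum of $L+\theta f$ gives the rate. Otherwise they are governed by the subsolutions of the same operator, through~\eqref{eq:SQ}. For this class of processes and observables, this answers the question raised at the end of~\cite{Ferre}. In the Langevin case, the threshold is boundedness of $f/|\nabla V|^2$ at infinity: \eqref{eq:hardy} makes the free energy finite near zero when this ratio is bounded, and Theorem~\ref{th:langevin} applies when it is not, provided the other conditions of Assumption~\ref{as:langevin} hold.

Three restrictions remain, and the proof uses each of them. Reversibility provides the spectral representation~\eqref{eq:density} and allows two half excursions to be glued. The lower bound on~$f$ makes the area a clock, so the signed powers of~\cite{FerreOU} are not covered by our statements. The spectral gap makes the large excursion last a time of order~$Q(T)$, which is negligible compared to~$T$. Without a gap, an excursion may occupy a positive fraction of the time interval, and we do not expect the cost to depend on~$x$ and~$T$ only through their product. Finding the analogue of~\eqref{eq:SQ} for irreversible dynamics seems to us the most natural next question.

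\end{document}
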